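# The Optimal Complexity of Stochastic Gradient Descent for Separable Logistic Regression, With and Without Instability

Claude

*Autonomous unpublished manuscript*

## Abstract

On linearly separable data, increasing step sizes make gradient descent converge exponentially fast on the logistic loss without any oscillation. For stochastic gradient descent (SGD), the known exponential guarantees rely on step sizes that react to the sampled loss. We determine, up to logarithmic factors, what SGD can achieve with step sizes fixed in advance. Consider $n$ samples with margin $\gamma$, a small target loss $\varepsilon$ and a small failure probability $\delta$. If the loss must stay bounded throughout training, the optimal number of iterations is $\widetilde\Theta(n\gamma^{-2}\ln(1/\varepsilon)\ln(1/\delta))$. If loss spikes are allowed, it is $\widetilde\Theta(n\gamma^{-2}+n\ln(1/\delta))$, however small $\varepsilon$ is. Instability is therefore necessary for the fastest convergence of non-adaptive SGD. The stable rate is attained by a deterministic, increasing, anytime schedule that controls every iterate and approaches the maximum-margin direction at a polynomial rate. Without replacement, the same construction converges linearly for every order of the data.

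## 1 Introduction

Most machine learning models are trained by stochastic gradient descent (SGD) with a learning-rate schedule chosen before training. A basic test case for the theory of such schedules is logistic regression. Given data $\{(\mathbf x_i,y_i)\}_{i=1}^n$ with $y_i\in\{\pm1\}$, the objective is

$$
\mathcal L(\mathbf w)=\frac1n\sum_{i=1}^n\mathcal L_i(\mathbf w),\qquad \mathcal L_i(\mathbf w)=\ln\bigl(1+\exp(-y_i\mathbf x_i^\top\mathbf w)\bigr),
$$

and the SGD iteration is

$$
\mathbf w_{t+1}=\mathbf w_t-\eta_t\nabla\mathcal L_{i_t}(\mathbf w_t). \tag{1}
$$

When the data are separable with margin $\gamma$, full-batch gradient descent (GD) benefits from step sizes far above the classical limit. Wu et al. (2024) obtained the rate $\widetilde{\mathcal O}(1/T^2)$ with a large constant step size. Zhang et al. (2025) reached any accuracy in $1/\gamma^2$ steps with large adaptive step sizes. Both methods may pass through an unstable phase in which the loss oscillates.

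Kale et al. (2026) argued that acceleration does not require instability. They gave a non-adaptive increasing schedule under which the GD loss decreases monotonically at rate $\exp(-\Omega(t^{1/3}))$. Their result for SGD is of a different kind. It uses the adaptive rule $\eta_t=\min\{1/\varepsilon,1/\mathcal L_{i_t}(\mathbf w_t)\}$, and shows that with probability $1-\delta$ the loss falls below $\varepsilon$ at some time before $2n\gamma^{-2}\delta^{-1}\ln^2(4n/\varepsilon)$. It does not control the loss before or after that time.

This leaves the main questions open for SGD. Can a schedule fixed in advance give exponential convergence? What is the best possible rate? Does it require instability?

We answer these questions with matching upper and lower bounds. The table gives the number of iterations that non-adaptive SGD with uniform sampling needs to reach loss $\varepsilon$ with probability $1-\delta$. The lower bounds hold in the parameter ranges stated in Section 3.

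| Requirement | Upper bound | Lower bound |
|---|---|---|
| Loss stays bounded | $\widetilde{\mathcal O}\bigl(\frac n{\gamma^2}\ln\frac1\varepsilon\ln\frac1\delta\bigr)$, Theorem 3.2 | $\widetilde\Omega\bigl(\frac n{\gamma^2}\ln\frac1\varepsilon\ln\frac1\delta\bigr)$, Theorem 3.4 |
| Spikes allowed | $\mathcal O\bigl(\frac n{\gamma^2}+n\ln\frac n\delta\bigr)$, Theorem 3.5 | $\Omega\bigl(\frac n{\gamma^2\ln(1/\gamma)}+n\ln\frac1\delta\bigr)$, Theorem 3.6 |

**Contributions.**

1. **Anytime exponential convergence without adaptivity (Section 3.2).** A deterministic increasing schedule gives $\mathcal L(\mathbf w_t)\le\exp(-\widetilde\Omega(\gamma^2t/n))$ after a burn-in, for all $t$ simultaneously. Compared with Kale et al. (2026), the dependence on accuracy falls from $\ln^2(1/\varepsilon)$ to $\ln(1/\varepsilon)\ln\ln(1/\varepsilon)$. Without replacement it falls to $\ln(1/\varepsilon)$.

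2. **The price of stability (Section 3.3).** No non-adaptive schedule that keeps the loss bounded with high probability is faster, up to logarithmic factors. This includes non-monotone and randomized schedules.

3. **The optimal rate with instability (Section 3.4).** Large random step sizes reach any accuracy in a number of iterations independent of $\varepsilon$. This number is nearly optimal even among rules that know the dataset and the whole past trajectory.

**Organization of the paper.** Section 2 discusses earlier work. Section 3 states the results with proof sketches, and Section 4 lists open questions. Complete proofs are in Appendices A and B.

## 2 Related Works

For GD on separable logistic regression, adaptive step sizes give exponential rates (Ji and Telgarsky, 2021; Axiotis and Sviridenko, 2023; Zhang et al., 2025). For a large constant step size, Crawshaw and Liu (2026) bounded the unstable phase in two dimensions. Gong and Li (2026) and Wen et al. (2026) proved bounds that are polylogarithmic in the step size in general dimension. Tyurin (2025) identified the infinite-step limit of GD with a batch perceptron. Musat and Boumal (2026) used this limit to reach any accuracy in $\mathcal O(n/\gamma^2)$ full-batch steps, once the step size exceeds a data-dependent threshold. Theorem 3.5 builds on the same connection for single-sample steps. It removes the data dependence by randomization, in the spirit of smoothed analysis (Blum and Dunagan, 2002).

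For SGD with a small constant step size, Nacson et al. (2019) proved a $1/t$ loss rate and logarithmically slow convergence in direction. Wu et al. (2024) and Emmanouilidis et al. (2026a) obtained polynomial rates for large constant step sizes. Emmanouilidis et al. (2026b) also treat two-layer networks, and they raise the extension to sampling without replacement as an open direction. To our knowledge, all earlier exponential rates for SGD use a line search (Vaswani and Babanezhad, 2025) or the sampled loss (Kale et al., 2026). Gess and Heydecker (2026) study SGD loss spikes as large deviations.

Zhang et al. (2025) and Kornowski and Shamir (2024) proved $\Omega(1/\gamma^2)$ lower bounds for finding a separator. These do not contain the factor $n$ caused by uniform sampling.

Two of our tools have earlier roots. The use of past iterates as comparators, on geometrically shrinking intervals, comes from last-iterate analyses (Shamir and Zhang, 2013; Jain et al., 2019). The tridiagonal part of the instance in Theorem 3.6 is modeled on the classical chain construction (Nesterov, 2018).

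## 3 Stochastic Gradient Descent Schemes for Logistic Loss

### 3.1 Preliminaries

**Notations.** Norms are Euclidean. We assume $n\ge2$ and $\varepsilon,\delta\in(0,1/4]$. The letters $c,C$ denote positive universal constants. Tildes hide powers of $\ln n$, $\ln(1/\gamma)$, $\ln\ln(1/\varepsilon)$ and $\ln\ln(1/\delta)$. In rates written as functions of $t$, they also hide powers of $\ln(t/\delta)$.

Put $\mathbf z_i=y_i\mathbf x_i$, $\ell(m)=\ln(1+e^{-m})$, $\varphi(m)=1/(1+e^m)$ and $F(\mathbf w)=\frac1n\sum_i\exp(-\mathbf z_i^\top\mathbf w)$. The margin of point $i$ at time $t$ is $m_{t,i}=\mathbf z_i^\top\mathbf w_t$. Then (1) reads

$$
\mathbf w_{t+1}=\mathbf w_t+a_t\mathbf z_{i_t},\qquad a_t=\eta_t\varphi(m_{t,i_t}).
$$

We call $a_t$ the *coefficient* of the step.

Unless stated otherwise, the indices $i_t$ are independent and uniform. Under *sampling by epochs*, each consecutive group of $n$ iterations visits every point once, in an arbitrary order. Step sizes are nonnegative. A schedule is *non-adaptive* if it depends only on $n,\gamma,\varepsilon,\delta$ and on its own randomness, which is independent of the indices.

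**Assumption 3.1.** The data and the initial point satisfy:

1. (*Linear separability*) Some unit vector $\mathbf w^\star$ has $\mathbf z_i^\top\mathbf w^\star\ge\gamma>0$ for all $i$.
2. (*Normalized features*) $\|\mathbf x_i\|\le1$ for all $i$.
3. (*Initialization*) $F(\mathbf w_0)\le1$.

The last condition holds for $\mathbf w_0=\mathbf 0$. An *instance* is a dataset together with an initial point satisfying Assumption 3.1.

**Properties of the Logistic Loss.** We use the elementary bounds

$$
\varphi(m)\le\ell(m)\le e^{-m}\quad(m\in\mathbb R),\qquad \varphi(m)\ge\tfrac12e^{-m}\quad(m\ge0). \tag{2}
$$

Both $\ln\ell$ and $\ln\varphi$ are 1-Lipschitz. In particular,

$$
\|\nabla\mathcal L_i(\mathbf w)\|\le\mathcal L_i(\mathbf w),\qquad \mathcal L_i(\mathbf w')\le e^{\|\mathbf w'-\mathbf w\|}\mathcal L_i(\mathbf w). \tag{3}
$$

Separability and the inequality $e^r-1\le2r$ on $[0,1]$ give, for $D\ge0$,

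$$
\mathcal L\bigl(\mathbf w+\tfrac D\gamma\mathbf w^\star\bigr)\le e^{-D}F(\mathbf w),\qquad F(\mathbf w)\le2\mathcal L(\mathbf w)\ \text{ if }\mathcal L(\mathbf w)\le\tfrac1n. \tag{4}
$$

Finally, expanding the square and using convexity and (3), as in Kale et al. (2026), gives for every $\mathbf u$

$$
\|\mathbf w_{t+1}-\mathbf u\|^2\le\|\mathbf w_t-\mathbf u\|^2-2\eta_t\bigl(\mathcal L_{i_t}(\mathbf w_t)-\mathcal L_{i_t}(\mathbf u)\bigr)+\eta_t^2\mathcal L_{i_t}(\mathbf w_t)^2. \tag{5}
$$

### 3.2 Analysis with Increasing Step Sizes

Our schedule runs in stages and roughly doubles the step size after each one. Define

$$
D=\ln(256n),\qquad J=\lceil2\ln(D/\gamma)\rceil+12,\qquad \xi=\frac1{32J}.
$$

Let $D_j=D$ if $2^j<n$, and $D_j=2$ otherwise. Stage $j=0,1,\dots$ consists of $N_j$ blocks of $W_j$ iterations, where

$$
N_j=\Bigl\lceil\frac{64D_j^2}{\gamma^2\xi}\Bigr\rceil,\qquad
W_j=\begin{cases}\bigl\lceil3n\xi^{-2}\ln\bigl(4nN_0(j+1)^2/\delta\bigr)\bigr\rceil&\text{(uniform sampling)},\\ n&\text{(sampling by epochs)}.\end{cases}
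$$

Throughout stage $j$, the step size is

$$
\eta_t=\frac{\xi\,2^j}{4W_j}. \tag{6}
$$

The schedule uses neither a horizon nor a target accuracy.

**Theorem 3.2.** *Run SGD with schedule (6) under Assumption 3.1. With probability at least $1-\delta$ under uniform sampling, and always under sampling by epochs, every iterate of every stage $j$ satisfies*

$$
\mathcal L(\mathbf w_t)\le3\cdot2^{-j}.
$$

*On this event $\mathcal L(\mathbf w_t)\le3$ for all $t$. Moreover, $\mathcal L(\mathbf w_t)\le\varepsilon$ for all $\varepsilon$ and all $t\ge T(\varepsilon)$, where*

$$
T(\varepsilon)=\frac{CnJ}{\gamma^2}\Bigl(\ln^3n+\ln\frac1\varepsilon\Bigr)\times
\begin{cases}J^2\ln\dfrac{n\ln(1/\varepsilon)}{\gamma\delta}&\text{(uniform sampling)},\\ 1&\text{(sampling by epochs)}.\end{cases}
$$

*Proof sketch.* In each block all points appear almost equally often, so the block behaves like a GD step with relative error $\mathcal O(\xi)$. By (4), a point with much smaller loss lies within distance $\mathcal O(D_j/\gamma)$. Hence the loss drops by a factor of four at some time in the stage.

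The main step is to show that it does not climb back. We place $J$ levels between the low value and its double, and take the last iterate below each level as a comparator. The time spent above each level must then be at least three times the time spent above the next one. A climb would therefore take $3^{J-1}$ blocks, which is more than a stage. The proof is in Appendix A.1. ∎

The same schedule gives fast convergence in direction.

**Corollary 3.3.** *Let $\mathbf w_0=\mathbf 0$, and let $\widehat{\mathbf w}$ be the unit maximum-margin separator. On the event of Theorem 3.2, whenever $\eta_t>1$,*

$$
\Bigl\|\frac{\mathbf w_t}{\|\mathbf w_t\|}-\widehat{\mathbf w}\Bigr\|^2\le\frac{10\ln^2(et)}{\ln\eta_t}.
$$

After a burn-in of $\widetilde{\mathcal O}(n\gamma^{-2}\ln(1/\delta))$ iterations, the right side is $\widetilde{\mathcal O}(n/(\gamma^2t))$.

### 3.3 Analysis with Arbitrary Stable Schedules

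Under uniform sampling, Theorem 3.2 multiplies $n$, $\gamma^{-2}$, $\ln(1/\varepsilon)$ and $\ln(1/\delta)$. Every schedule that avoids loss spikes must pay this product.

**Theorem 3.4.** *Let $\gamma\le1/4$, $n\ge\gamma^{-2}$ and $\Lambda\ge3$. Put $M=\ln(1/\varepsilon)$, $\Delta=\ln(1/\delta)$ and $Q=\ln(n\Lambda M\Delta)$, and assume $M\ge CQ$ and $\Delta\ge CQ^2$. Suppose that a non-adaptive schedule satisfies*

$$
\mathbb P\Bigl(\mathcal L(\mathbf w_T)\le\varepsilon\ \text{ and }\ \max_{t\le T}\mathcal L(\mathbf w_t)\le\Lambda\Bigr)\ge1-\delta
$$

*on every instance in $\mathbb R^4$. Then*

$$
T\ge\frac{c}{Q^4}\cdot\frac n{\gamma^2}\ln\frac1\varepsilon\,\ln\frac1\delta .
$$

*Proof sketch.* To reach loss $\varepsilon$, the quantity $\ln\eta_t$ must rise to about $M$. A short schedule therefore crosses some interval of values quickly. We start two nearly opposite points with margins inside this interval. Their common margin grows by only $4\gamma^2$ times the coefficient of each step.

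If the schedule has few large step sizes during the crossing, the pair falls behind and then takes an enormous step. If it has many, some of them are close together. With probability above $\delta$, only one point of the pair is sampled at those times. This lowers the margin of a third point, which then takes an enormous step. The proof is in Appendix A.2. ∎

### 3.4 Analysis with Unstable Schedules

We now allow spikes. Let

$$
T=\Bigl\lceil n\ln\frac{4n}\delta\Bigr\rceil+\Bigl\lceil2n\Bigl(\frac{12}{\gamma^2}+\ln\frac4\delta\Bigr)\Bigr\rceil,\qquad
\Theta=\max\Bigl\{\ln\frac1\varepsilon,\Bigl(\frac{200nT}\delta\Bigr)^2\Bigr\}.
$$

Before training, draw $\ln\eta$ uniformly from $[\Theta,2\Theta]$ and $U_0,\dots,U_{T-1}$ uniformly from $[1,2]$, all independently. Set $\eta_t=\eta U_t$.

**Theorem 3.5.** *On every instance, this schedule satisfies $\mathbb P(\mathcal L(\mathbf w_T)\le\varepsilon)\ge1-\delta$.*

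*Proof sketch.* The random scale $\eta$ makes the effect of each step on each margin either negligible or huge. The factors $U_t$ keep a huge change from landing near zero. Once every point has been sampled, SGD behaves like the perceptron, and it finishes after $\mathcal O(1/\gamma^2)$ mistakes. The proof is in Appendix A.3. ∎

For example, fix $\gamma\le1/4$ and $n\ge\gamma^{-2}$, and let $\delta=\varepsilon\to0$. Stable non-adaptive SGD needs $(\ln(1/\varepsilon))^{2+o(1)}$ iterations. This falls to $\mathcal O(\ln(1/\varepsilon))$ if we allow spikes or if we sample by epochs.

Theorem 3.5 is nearly optimal in a much larger class of methods. Call a step-size rule *predictable* if $\eta_t$ is chosen before $i_t$ is drawn. Such a rule may use the whole instance, all past iterates and additional randomness.

**Theorem 3.6.** *Let $\gamma\le c$ and $n\ge\gamma^{-2}$, and put $\varepsilon_0=\exp\bigl(-C\gamma^{-2}(\gamma^{-2}+\ln n)\bigr)$. Suppose that a predictable rule satisfies $\mathbb P(\min_{t\le T}\mathcal L(\mathbf w_t)\le\varepsilon_0)\ge1-\delta$ on every instance. Then*

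$$
T=\Omega\Bigl(\frac n{\gamma^2\ln(1/\gamma)}+n\ln\frac1\delta\Bigr).
$$

*The same conclusion holds if only instances with $\mathbf w_0=\mathbf 0$ are considered, with a smaller $\varepsilon_0=\varepsilon_0(n,\gamma)>0$.*

*Proof sketch.* We arrange about $\gamma^{-2}$ points in a chain. A large step on one point creates a violation that must travel along the whole chain. Small additional inner products keep the margins of the untouched points far apart. A step size that is useful for one untouched point is then enormous for every untouched point of smaller margin, and an enormous step restarts the process. As a result, only $\mathcal O(\ln(1/\gamma))$ indices can make progress at a typical time. The proof is in Appendix A.4. ∎

## 4 Conclusion and Future Work

Step-size growth alone gives SGD anytime exponential convergence on separable logistic regression. Under uniform sampling, stability has a cost: it makes accuracy and confidence multiply in the complexity, while unstable schedules remove the dependence on accuracy entirely.

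Several questions remain. Theorem 3.4 uses a nonzero initial point and a small failure probability. We have not proved it for $\mathbf w_0=\mathbf 0$ or for constant $\delta$. Neither lower bound covers rules that inspect the current sample before choosing the step size. Our constants and logarithmic factors are not optimized, and the step sizes of Theorem 3.5 are far too large for practical use. We do not know whether a deterministic schedule can match that theorem.

## A Main Proofs

### A.1 Analysis with Increasing Step Sizes

Call a block of $W$ iterations *balanced* if each index occurs in it between $(1-\xi)W/n$ and $(1+\xi)W/n$ times. The next two lemmas are deterministic.

**Lemma A.1.** *Suppose a balanced block with step size $h/W$ leads from $\mathbf v$ to $\mathbf v'$, and $h\mathcal L(\mathbf v)\le\xi/2$. Then all its iterates, including $\mathbf v'$, lie within distance $\xi$ of $\mathbf v$. Moreover, for every $\mathbf u$,*

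$$
\|\mathbf v'-\mathbf u\|^2\le\|\mathbf v-\mathbf u\|^2-2h\bigl[(1-3\xi)\mathcal L(\mathbf v)-(1+\xi)\mathcal L(\mathbf u)\bigr]. \tag{7}
$$

*Proof.* Suppose the iterates of the block up to time $t$ are within $\xi$ of $\mathbf v$. By (3) and balance, summing over the times $s\le t$ in the block,

$$
\|\mathbf w_{t+1}-\mathbf v\|\le\sum_s\frac hW\mathcal L_{i_s}(\mathbf w_s)\le e^\xi(1+\xi)h\mathcal L(\mathbf v)\le\xi .
$$

Induction gives the first claim, and also $\eta_t\mathcal L_{i_t}(\mathbf w_t)\le\xi$. The last term of (5) is thus at most $\xi\eta_t\mathcal L_{i_t}(\mathbf w_t)$. Over the whole block,

$$
\sum_t\eta_t\mathcal L_{i_t}(\mathbf w_t)\ge e^{-\xi}(1-\xi)h\mathcal L(\mathbf v),\qquad \sum_t\eta_t\mathcal L_{i_t}(\mathbf u)\le(1+\xi)h\mathcal L(\mathbf u).
$$

Sum (5) and use $(1-\xi/2)e^{-\xi}(1-\xi)\ge1-3\xi$. ∎

**Lemma A.2.** *Consider $N\le3^{J-1}$ consecutive balanced blocks with a common $h$ and endpoints $\mathbf v_0,\dots,\mathbf v_N$. If $\mathcal L(\mathbf v_0)\le\lambda$ and $h\lambda\le\xi/4$, then $\mathcal L(\mathbf v_k)\le2\lambda$ for all $k\le N$.*

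*Proof.* Suppose $k^\ast\le N$ is the first index with $\mathcal L(\mathbf v_{k^\ast})>2\lambda$. Lemma A.1 applies to every block that starts at some $\mathbf v_k$ with $k<k^\ast$. For $p=0,\dots,J$, define

$$
r_p=\max\{k<k^\ast:\mathcal L(\mathbf v_k)\le(1+p/J)\lambda\},\qquad d_p=k^\ast-1-r_p .
$$

Fix $p<J$. Sum (7) over $k=r_p,\dots,k^\ast-1$ with $\mathbf u=\mathbf v_{r_p}$. The initial distance is zero and all losses involved are at most $2\lambda$, so

$$
\sum_{k=r_p}^{k^\ast-1}\bigl(\mathcal L(\mathbf v_k)-\mathcal L(\mathbf v_{r_p})\bigr)\le8\xi\lambda(d_p+1)=\frac{\lambda(d_p+1)}{4J}.
$$

Every term on the left is nonnegative. The $d_{p+1}$ terms with $k>r_{p+1}$ exceed $\lambda/J$. Hence $d_p\ge4d_{p+1}-1$.

By Lemma A.1 and (3), $\mathcal L(\mathbf v_{k^\ast-1})>2\lambda e^{-\xi}>(2-1/J)\lambda$, so $d_{J-1}\ge1$. It follows that $d_p\ge3d_{p+1}$ for $p\le J-2$, and so $d_0\ge3^{J-1}\ge N$. This contradicts $d_0<k^\ast\le N$. ∎

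**Proof of Theorem 3.2.** Under sampling by epochs, every block is balanced. Under uniform sampling, the Chernoff bound shows that a given block of stage $j$ is unbalanced with probability at most

$$
2n\exp\Bigl(-\frac{\xi^2W_j}{3n}\Bigr)\le\frac{\delta}{2N_0(j+1)^2}.
$$

Since $N_j\le N_0$, all blocks are balanced with probability at least $1-\delta$. We work on this event. The choice of $J$ gives

$$
N_j\le2049JD^2/\gamma^2\le2049Je^{J-12}\le3^{J-1}.
$$

We show by induction that stage $j$ starts at a point $\mathbf v_0$ with $\mathcal L(\mathbf v_0)\le\lambda:=2^{-j}$. For $j=0$, we have $\mathcal L(\mathbf w_0)\le F(\mathbf w_0)\le1$.

In stage $j$ we have $h=\xi/(4\lambda)$. By Lemma A.2, the loss is at most $2\lambda$ at all block endpoints. Lemma A.1 therefore applies to each block, and all iterates of the stage have loss at most $2e^\xi\lambda\le3\lambda$.

Next we find $\mathbf u$ such that

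$$
\mathcal L(\mathbf u)\le\lambda/8,\qquad \|\mathbf v_0-\mathbf u\|^2<2D_j^2/\gamma^2. \tag{8}
$$

*Case 1: $2^j\ge n$.* Take $\mathbf u=\mathbf v_0+\gamma^{-1}(\ln16)\mathbf w^\star$. Then (8) follows from (4) and $\ln^2 16<8$.

*Case 2: $2^j<n$.* Take $\mathbf u=\mathbf w_0+(D/\gamma)\mathbf w^\star$, so that $\mathcal L(\mathbf u)\le1/(256n)\le\lambda/8$. By (7), each block of an earlier stage $j'$ increased the squared distance to $\mathbf u$ by at most $\xi2^{j'}/(256n)$. Since $\sum_{j'<j}2^{j'}<n$, the total increase is at most $N_0\xi/256<D^2/\gamma^2$. This proves (8).

Suppose that $\mathcal L(\mathbf v_k)>\lambda/4$ for all $k<N_j$. By (7), each block reduces the squared distance to $\mathbf u$ by at least

$$
2h\Bigl[\frac{(1-3\xi)\lambda}4-\frac{(1+\xi)\lambda}8\Bigr]\ge\frac{h\lambda}8=\frac\xi{32}.
$$

As $N_j\xi/32\ge2D_j^2/\gamma^2$, this contradicts (8). Hence some $\mathbf v_k$ has loss at most $\lambda/4$. Lemma A.2, applied from $\mathbf v_k$ at level $\lambda/4$, shows that the stage ends with loss at most $\lambda/2$. This completes the induction.

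Finally, the loss is at most $\varepsilon$ from stage $\lceil\log_2(3/\varepsilon)\rceil$ onward. The earlier stages contain $\mathcal O(J\gamma^{-2}(\ln^3n+\ln(1/\varepsilon)))$ blocks. Multiplying by their largest length gives $T(\varepsilon)$. ∎

**Proof of Corollary 3.3.** Let $\widehat\gamma\le1$ be the maximum margin. Since $W_j\ge n$, Theorem 3.2 gives $\eta_s\mathcal L_i(\mathbf w_s)\le3\xi/4\le1/2$ for all $s$ and $i$. In particular $a_s\le1$. Some point has margin at most $\widehat\gamma\|\mathbf w_s\|$, so (2) yields

$$
\ln\eta_s\le\widehat\gamma\|\mathbf w_s\|,\qquad\text{and hence}\qquad m_{s,i_s}\le\widehat\gamma\|\mathbf w_s\|+\ln(1/a_s). \tag{9}
$$

Let $r_s=(\|\mathbf w_s\|^2+\widehat\gamma^{-2})^{1/2}$ and $A_s=\sum_{q<s}a_q$. For $s<t$, concavity of the square root and (9) give

$$
r_{s+1}-r_s\le\frac{2a_sm_{s,i_s}+a_s^2}{2r_s}\le\widehat\gamma a_s+\frac{a_s\ln(e/a_s)}{r_s}\le\widehat\gamma a_s+\frac{a_s\ln(et)+1/t}{r_s}.
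$$

We have $\widehat{\mathbf w}^\top\mathbf w_s\ge\widehat\gamma A_s$. Thus $r_s\ge\widehat\gamma(A_s^2+1)^{1/2}\ge\widehat\gamma(A_{s+1}+1)/3$, and also $r_s\ge1$. Summing, and using $\sum_{s<t}a_s/(A_{s+1}+1)\le\ln(1+t)$, we obtain

$$
\|\mathbf w_t\|-\widehat{\mathbf w}^\top\mathbf w_t\le r_t-\widehat\gamma A_t\le\frac1{\widehat\gamma}+\frac{3\ln^2(et)}{\widehat\gamma}+1\le\frac{5\ln^2(et)}{\widehat\gamma}.
$$

Multiply by $2/\|\mathbf w_t\|$ and apply the first inequality of (9). ∎

### A.2 Analysis with Arbitrary Stable Schedules

Let $\gamma\le1/4$ and $n\ge\gamma^{-2}$. Fix real numbers $K,\theta$ and positive integers $k,T$ such that

$$
K\ge20,\qquad k\ge7200K,\qquad 100kT\le e^K,\qquad 2K\le\theta\le e^{K/2}. \tag{10}
$$

Put $\beta=1/(8K)$ and $\bar a=400/(\beta^2k)$. The instance $\mathcal I(\theta)$ is

$$
\mathbf z_1=\beta\mathbf e_1+2\gamma\mathbf e_2,\quad
\mathbf z_2=-\beta\mathbf e_1+2\gamma\mathbf e_2,\quad
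\mathbf z_3=\tfrac12(\mathbf e_3-\mathbf e_1),\quad
\mathbf z_4=\dots=\mathbf z_n=\mathbf e_4,
$$

with $\mathbf w_0=\frac\theta{2\gamma}\mathbf e_2+2(\theta+6K)\mathbf e_3$. It satisfies Assumption 3.1 with $\mathbf w^\star=(\mathbf e_2+\mathbf e_3+\mathbf e_4)/\sqrt3$. We call the points with $i\ge4$ *fillers*.

Write $\nu=\beta\mathbf e_1^\top\mathbf w$, $\mu=2\gamma\mathbf e_2^\top\mathbf w$ and $\rho=\frac12\mathbf e_3^\top(\mathbf w-\mathbf w_0)$. Initially $(\nu,\mu,\rho)=(0,\theta,0)$, and the first three margins are

$$
m_1=\mu+\nu,\qquad m_2=\mu-\nu,\qquad m_3=\theta+6K-4K\nu+\rho .
$$

A step with coefficient $a$ has the following effect:

- On point 1 or 2, it changes $\nu$ by $+\beta^2a$ or $-\beta^2a$ respectively, and raises $\mu$ by $4\gamma^2a$.
- On point 3, it lowers $\nu$ by $\beta a/2$ and raises $\rho$ by $a/4$.
- On a filler, it changes none of these quantities.

**Lemma A.3.** *Fix a deterministic schedule, and let $t_\pm$ be the first time at which $\eta_t\ge e^{\theta\pm K}$. Suppose that $t_+<T$ and*

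$$
H:=t_+-t_-\le\frac n{100\gamma^2\bar a}. \tag{11}
$$

*Then on $\mathcal I(\theta)$, with probability at least $n^{-4k}$, some margin is at most $-e^{K/2}$ at some time $t\le T$.*

*Proof.* Call a time $t<t_+$ *large* if $\eta_t\ge\bar ae^\theta$. Since $\bar a\ge e^{-K}$, all large times lie in $[t_-,t_+)$. We define a time $t^\circ$ in two cases.

*Case 1: there are at most $nk$ large times.* Set $t^\circ=t_+$.

*Case 2: there are more than $nk$ large times.* Then $H>nk$, so (11) gives $\gamma^2\le\beta^2/40000$. Split the first $nk$ large times into $n$ consecutive groups of size $k$. One group spans an interval $I$ of at most $H/n\le k/\gamma^2\le nk$ iterations. Let $t^\circ$ be the first time of $I$.

Let $E$ be the event that a filler is sampled at every large time before $t^\circ$. Since $n\ge16$, we have $\mathbb P(E)\ge(1-3/n)^{nk}\ge e^{-4k}$. We condition on $E$. The other indices remain independent and uniform.

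**Step 1: the state at time $t^\circ$.** Let $\tau$ be the first time with $|\nu|>1$. For $t<t^\circ\wedge\tau$ we have $m_1,m_2\ge\theta-1$ and $m_3\ge\theta+2K$. A step on point 3 therefore has coefficient at most $e^{-K}$. A step on point 1 or 2 can occur only at a time that is not large, and has coefficient at most $\eta_te^{1-\theta}\le e\bar a$.

Put $\omega=1/(9\beta^2\bar a)=k/3600\ge2K$. Consider a time $t<t^\circ\wedge\tau$ that is not large. Points 1 and 2 would change $\omega\nu$ by $+p_+$ and $-p_-$, where

$$
p_\pm=\omega\beta^2\eta_t\varphi(\mu\pm\nu)\le1/3 .
$$

If $\nu\ge1/2$, then $\varphi(\mu-\nu)/\varphi(\mu+\nu)\ge(1+e)/2$, so $p_+\le\frac23p_-$. Consequently

$$
e^{p_+}+e^{-p_-}\le2+p_++p_+^2-p_-+\tfrac12p_-^2\le2-\tfrac13p_-+p_-^2\le2 .
$$

If $\nu<1/2$, then $e^{\omega\nu}\le e^{\omega/2+1}$ after the step. The same reasoning applies to $-\nu$. Allowing for the effect of point 3, we get for all $t<t^\circ\wedge\tau$

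$$
\mathbb E\bigl[e^{\pm\omega\nu_{t+1}}\mid i_0,\dots,i_{t-1}\bigr]\le\exp(\omega e^{-K})\,e^{\pm\omega\nu_t}+e^{\omega/2+1}.
$$

Since $\omega Te^{-K}\le1$, iterating gives $\mathbb E\,e^{\pm\omega\nu_{t^\circ\wedge\tau}}\le11Te^{\omega/2}$. By Markov's inequality,

$$
\mathbb P(\tau\le t^\circ)\le22Te^{-\omega/2}\le22Te^{-K}\le1/4 .
$$

Splitting the times at $t_-$ and using (11), we also have

$$
\mathbb E[\mu_{t^\circ\wedge\tau}-\theta]\le\frac{8e\gamma^2}n\bigl(Te^{-K}+H\bar a\bigr)\le\frac14 .
$$

Hence, with conditional probability at least $1/2$, the state at time $t^\circ$ satisfies

$$
|\nu|\le1,\qquad \theta\le\mu\le\theta+1,\qquad 0\le\rho\le1. \tag{12}
$$

**Step 2: a spike in Case 1.** Assume (12) and sample point 1 at time $t_+$. By (2), its coefficient is at least $e^{K-2}/2$. Since $\mathbf z_1^\top\mathbf z_3=-\beta/2$ and $K\ge20$, after this step

$$
m_3\le\theta+10K+1-\frac{e^K}{240K}\le-e^{K/2}.
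$$

**Step 3: a spike in Case 2.** Assume (12). In $I$, sample fillers at the times that are not large. At the large times, sample point 1 until $\nu\ge2$.

While $\nu<2$, the value of $\mu$ has grown by at most $12\gamma^2/\beta^2\le1$ since time $t^\circ$, so $m_1\le\theta+4$. Each step on point 1 therefore raises $\nu$ by at least $\beta^2\bar a/(2e^4)\ge3.6/k$, and at most $k-1$ such steps are needed. Each has coefficient at most $e^{K+1}$, and $\|\mathbf z_1\|^2\le2\beta^2$. So after the last one,

$$
m_1\le\theta+4+e^K,\qquad m_3\le\theta-2K+1 .
$$

Sample point 3 at the next large time in $I$. Its coefficient is at least $\bar ae^{2K-1}/2$. This lowers $m_1$ by at least $100e^{2K-1}/(\beta k)\ge4e^K$, so $m_1\le-e^{K/2}$ afterwards.

In both cases, the prescribed continuation is determined by the state at time $t^\circ$ and has conditional probability at least $e^{-4k}n^{-k}$. The total probability is at least $\frac12e^{-8k}n^{-k}\ge n^{-4k}$. ∎

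**Proof of Theorem 3.4.** Suppose $T<cnM\Delta/(\gamma^2Q^4)$. Then $T\le n^2M\Delta\le e^{2Q}$.

First consider the instance with all $\mathbf z_i=\mathbf e_1$ and $\mathbf w_0=\frac{3M}4\mathbf e_1$. If $\eta_t<e^{M/2}$ for all $t<T$, the iterate moves by at most $Te^{-M/4}\le1$. Then $\mathcal L(\mathbf w_T)\ge\frac12e^{-3M/4-1}>\varepsilon$. So, with probability at least $1/2$ over the schedule,

$$
\eta_t\ge e^{M/2}\quad\text{for some }t<T. \tag{13}
$$

Set

$$
K=10Q,\qquad k=\Bigl\lfloor\frac\Delta{8\ln n}\Bigr\rfloor,\qquad R=\Bigl\lfloor\frac M{8K}\Bigr\rfloor,\qquad \theta_r=2rK\quad(1\le r\le R).
$$

For $C$ large enough, $k\ge\Delta/(16Q)$, $R\ge M/(16K)$ and $\theta_R+K\le M/2$, and (10) holds for each $\theta_r$.

On the event (13), the $R$ time intervals $[t_-,t_+)$ associated with $\theta_1,\dots,\theta_R$ are disjoint and end before $T$. One of them has length

$$
H\le\frac TR\le\frac{160\,c\,n\Delta}{\gamma^2Q^3}.
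$$

The right side of (11) equals $nk/(2.56\cdot10^6\gamma^2K^2)$, which is $\Omega(n\Delta/(\gamma^2Q^3))$. Thus (11) holds for this interval if $c$ is small enough.

It follows that for some fixed $r$, the hypotheses of Lemma A.3 hold with probability at least $1/(2R)$ over the schedule. On $\mathcal I(\theta_r)$, the loss then reaches $e^{5Q}/n>\Lambda$ by time $T$ with probability at least

$$
\frac{n^{-4k}}{2R}\ge\frac{e^{-\Delta/2}}M>\delta .
$$

This contradicts the hypothesis. ∎

### A.3 Analysis with Unstable Schedules: Upper Bound

**Proof of Theorem 3.5.** Write $T=t_1+t_2$ for the two terms in its definition. Let $b_i=m_{0,i}$, $G_{ij}=\mathbf z_i^\top\mathbf z_j$, $R=\Theta^2$ and $B=2\Theta+\ln R$. Note that $G_{ii}\ge\gamma^2$.

Step $t$ changes the margin of point $j$ by $c_{t,j}U_t$, where $c_{t,j}=\eta\varphi(m_{t,i_t})G_{i_tj}$. Call the step *strong for $j$* if $|c_{t,j}|\ge R/e$, and *weak for $j$* if $|c_{t,j}|\le e/R$.

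**Step 1: four likely events.** Each of the following fails with probability at most $\delta/4$.

(a) *None of the numbers $\eta|G_{ij}|$ and $\eta\varphi(b_i)|G_{ij}|$ lies in $[1/R,R]$.* Each number excludes an interval of length at most $2\ln R$ for $\ln\eta$. The failure probability is at most $8n^2\ln\Theta/\Theta\le\delta/4$.

(b) *Whenever a step $t<T$ is strong for $j$, we have $|m_{t+1,j}|\ge B+1$.* Given $\eta$, the past and $i_t$, the variable $U_t$ is uniform on $[1,2]$. The failure probability is thus at most $nT\cdot2e(B+1)/R\le\delta/4$.

(c) *Every index is sampled before time $t_1$.* This fails with probability at most $ne^{-t_1/n}\le\delta/4$.

(d) *At some time in $[t_1,T)$, no margin is negative.* Let $X_t=1$ if no margin is negative at time $t$ or if $m_{t,i_t}<0$, and let $X_t=0$ otherwise. Given the past, $X_t=1$ with probability at least $1/n$. Hence

$$
\mathbb E\exp\Bigl(-\sum_{t=t_1}^{T-1}X_t\Bigr)\le e^{-t_2/(2n)}.
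$$

If (d) fails, the sum is at most $12/\gamma^2$ by Lemma B.1. This has probability at most $\exp(12/\gamma^2-t_2/(2n))\le\delta/4$.

From now on, assume (a)–(d).

**Step 2: every step is strong or weak for every point.** We use induction on $t$. Call $j$ *untouched* if no earlier step was strong for it. The weak steps change any margin by at most $2eT/R\le1$ in total. So an untouched point has $|m_{t,j}-b_j|\le1$, and by (b) a touched point has $|m_{t,j}|\ge B$. Let $i=i_t$.

- If $i$ is untouched, then $\varphi(m_{t,i})/\varphi(b_i)\in[1/e,e]$, and (a) applies.
- If $m_{t,i}\le-B$, then $\varphi(m_{t,i})\in[1/2,1]$, and (a) applies.
- If $m_{t,i}\ge B$, then $\eta\varphi(m_{t,i})\le1/R$, and the step is weak for all points.

**Step 3: termination.** Call $j$ *settled* if it is touched and $m_{t,j}\ge B$, or if it is untouched and $\eta\varphi(b_j)G_{jj}<1/R$. A settled point satisfies

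$$
\eta\varphi(m_{t,j})\le\frac e{R\gamma^2}\le\frac14 .
$$

By (2), its loss is at most $1/\eta\le\varepsilon$. Sampling it is not strong for any point. Therefore, once all points are settled, they stay settled until time $T$.

By (a), an untouched point that is not settled becomes touched as soon as it is sampled. By (c), every unsettled point from time $t_1$ onward thus has a negative margin. By (d), all points are settled at some time before $T$. Hence $\mathcal L(\mathbf w_T)\le\varepsilon$. ∎

### A.4 Analysis with Unstable Schedules: Lower Bound

**Proof of Theorem 3.6.** For the term $n\ln(1/\delta)$, take $\mathbf z_1=\mathbf e_1$, all other $\mathbf z_i=\mathbf e_2$, and $\mathbf w_0=\mathbf 0$. With probability $(1-1/n)^T\ge e^{-2T/n}$, point 1 is never sampled and the loss stays above $(\ln2)/n$. Hence $T\ge\frac n2\ln(1/\delta)$.

For the other term, let $T=\lfloor c'n/(\gamma^2\ln(1/\gamma))\rfloor$ with a small universal constant $c'$. We construct an instance on which the loss stays above $\varepsilon_0$ until time $T$ with probability at least $1/2$.

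**Step 1: the instance.** Put

$$
k=\Bigl\lfloor\frac1{9\gamma^2}\Bigr\rfloor,\qquad \kappa=\frac{4^{-k}}{10k^2},\qquad B=4\ln\frac{36T}{\kappa^2}.
$$

For $1\le i,j\le k$, define

$$
G_{ij}=\tfrac12\mathbf 1\{i=j\}-\tfrac18\mathbf 1\{|i-j|=1\}+\kappa(i+j).
$$

The tridiagonal part has eigenvalues in $[1/4,3/4]$, and the remaining part has norm at most $2\kappa k^2\le1/8$. So $\mathbf G\succeq\mathbf I/8$, and $\mathbf G$ is the Gram matrix of linearly independent vectors $\mathbf z_1,\dots,\mathbf z_k$ of norm at most one.

Let the other $n-k$ points equal one unit vector orthogonal to these. Their steps do not affect the first $k$ margins, and we ignore them below. There is a vector with all $n$ margins equal to one and squared norm $\mathbf 1^\top\mathbf G^{-1}\mathbf 1+1\le9k\le\gamma^{-2}$. Thus the margin is at least $\gamma$.

Choose $\mathbf w_0$ in the span of $\mathbf z_1,\dots,\mathbf z_k$ with $m_{0,j}=jB_0$ for $j\le k$. We take $B_0=B$ for the first claim of the theorem. For the second claim we take $B_0=0$, which gives $\mathbf w_0=\mathbf 0$.

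Let $\alpha_j$ be the sum of the coefficients of the steps taken so far on point $j\le k$, and set $\alpha_0=\alpha_{k+1}=0$. With $A=\sum_j\alpha_j$ and $g=B_0+\kappa A$,

$$
m_j=jg+\kappa\sum_{i\le k}i\alpha_i+\frac{\alpha_j}2-\frac{\alpha_{j-1}+\alpha_{j+1}}8. \tag{14}
$$

**Step 2: runs and hidden points.** By predictability, the coefficient $\eta_t\varphi(m_{t,j})$ that point $j$ would receive is determined before $i_t$ is drawn. Call this potential step *tiny* if the coefficient is at most $1/T$. Call it a *reset* if the coefficient is at least $(8A+B)/\kappa$, and *medium* otherwise.

A new *run* starts after each reset that is taken. If $B_0=B$, a run also starts at time $0$. Let $S$ be the set of points that have taken a non-tiny step in the current run, including its opening reset. Call $j\le k$ *hidden* if none of $j-1,j,j+1$ belongs to $S$.

Let $A^-$ be the value of $A$ just before the opening reset, with $A^-=0$ for a run that starts at time $0$. Throughout the run, $g\ge8A^-+B$. Since $B\ge8$,

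$$
\alpha_j\le A^-+1\le g/8\qquad(j\notin S). \tag{15}
$$

By (14) and (15), hidden points have positive margins, and $m_{j'}-m_j\ge g/2$ for hidden points $j<j'$. Suppose the potential step of $j'$ is not tiny. By (2), the potential coefficient of $j$ is then at least

$$
\frac{e^{g/2}}{2T}\ge\frac1{2T}\cdot\frac g2\cdot\frac{36T}{\kappa^2}=\frac{9g}{\kappa^2}\ge\frac{8A+B}\kappa .
$$

Here we used $e^{g/4}\ge g/2$ and $g\ge B$. This proves the following property.

> (P) At any time, at most one hidden point has a medium potential step. If there is one, every hidden point of smaller index would cause a reset.

**Step 3: a hidden point keeps the loss large.** Suppose some point is hidden. If $\kappa A\le B$, then $g\le2B$, and (14) shows that the hidden point has margin at most $4kB$.

If $\kappa A>B$, then $g\le2\kappa A$, and we claim that some margin is negative. Otherwise (14) gives $\alpha_j\ge\alpha_{j\pm1}/4-6k\kappa A$ for all $j$. Start from a point with $\alpha_j\ge A/k$ and move along the chain. We obtain, for every $j\le k$,

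$$
\alpha_j\ge4^{-k}A/k-8k\kappa A=2k\kappa A>g/8 .
$$

This contradicts (15).

In both cases $\mathcal L\ge e^{-4kB}/(2n)$. Since $B=\mathcal O(\gamma^{-2}+\ln n)$, this exceeds $\varepsilon_0$ for $C$ large enough.

When $B_0=0$, we must also treat the times before the first reset. There, each step multiplies $A+B$ by at most $9/\kappa$, so $m_1\le A\le B(9/\kappa)^T$. The loss is again bounded below by a positive number that depends only on $n$ and $\gamma$. We take $\varepsilon_0(n,\gamma)$ smaller than both bounds.

**Step 4: hidden points survive.** Call a medium step a *split* if it is taken on a hidden point other than the smallest hidden point. Let $Y_t$ be the number of splits so far in the current run, with $Y_t=0$ before the first run.

At the start of a run, the hidden set has at least $k-3$ elements and consists of at most two intervals. When $j$ joins $S$, the indices $j-1,j,j+1$ are removed from the hidden set. This can cut an interval in two only if the step is a split. Hence the hidden set consists of at most $2+Y_t$ intervals.

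By (P), at most one index can cause a split. Whenever one can, another index would cause a reset. Each is sampled with probability $1/n$, so in that case

$$
\mathbb E\bigl[2^{Y_{t+1}}-2^{Y_t}\mid\text{past},\eta_t\bigr]\le\frac{2^{Y_t}}n+\frac{1-2^{Y_t}}n=\frac1n .
$$

When no split is possible, $Y_t$ does not increase. Therefore $\mathbb E\,2^{Y_t}\le1+T/n$, and Jensen's inequality gives $\mathbb E\,Y_t\le\log_2(1+T/n)$.

Within a run, the hidden set shrinks only through a medium step on a hidden point or on a neighbor of one. At time $t$, at most $2(2+Y_t)+1$ indices allow such a step, and each removes at most three points. The expected total number of such removals, over all runs until time $T$, is at most

$$
\frac{3T}n\Bigl(5+2\log_2\Bigl(1+\frac Tn\Bigr)\Bigr)\le\frac{k-3}2
$$

for $c'$ and $\gamma$ small enough. By Markov's inequality, with probability at least $1/2$ there are fewer than $k-3$ removals. The hidden set is then nonempty throughout every run, and Step 3 gives $\min_{t\le T}\mathcal L(\mathbf w_t)>\varepsilon_0$. Since $\delta\le1/4$, the theorem follows. ∎

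## B Results Adapted from Prior Works

The next lemma adapts the perceptron argument of Novikoff (1962). Wu et al. (2024) and Musat and Boumal (2026) prove similar bounds for the logistic loss with a constant step size.

**Lemma B.1.** *Under Assumption 3.1, suppose that $\eta_t\in[\eta,2\eta]$ for all $t<T$, where $\eta\ge\max\{1,\ln(nT)\}$. Then, for every index sequence, at most $12/\gamma^2$ times $t<T$ satisfy $m_{t,i_t}<0$.*

*Proof.* Let $A=\sum_{t<T}a_t$. Since $F(\mathbf w_0)\le1$, all initial margins are at least $-\ln n$. Hence

$$
\|\mathbf w_{t+1}-\mathbf w_0\|^2\le\|\mathbf w_t-\mathbf w_0\|^2+2a_t(m_{t,i_t}+\ln n)+a_t^2 .
$$

We have $a_t\le2\eta$. By (2), we also have

$$
a_t(m_{t,i_t}-\ln T)\le2\eta\sup_me^{-m}(m-\ln T)\le\eta/T .
$$

Separability gives $\|\mathbf w_T-\mathbf w_0\|\ge\gamma A$. Summing over $t$,

$$
\gamma^2A^2\le2A\ln(nT)+2\eta+2\eta A\le4\eta A+2\eta .
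$$

Thus $A\le6\eta/\gamma^2$. Each step with $m_{t,i_t}<0$ has $a_t\ge\eta/2$, so there are at most $12/\gamma^2$ of them. ∎
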